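# A Short Proof of the Cluster-Point Theorem for the Inertial DC Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**
The inertial algorithm of de Oliveira and Tcheou seeks critical points of a difference $f_1-f_2$ of convex functions. Here $f_1$ is closed, and $f_2$ is finite and strongly convex on an open convex set $\Omega$ containing the domain of $f_1$. For their whole range of parameters and both of their inexactness rules, we give a short proof that a cluster point of the iterates is critical if and only if it lies in $\Omega$. The proof uses one inequality between function values twice and ends with the convex sum rule. It needs no Lyapunov function, no bound on subgradients and no limit of subgradients. Boundedness of the level set serves only to ensure that cluster points exist. Membership in $\Omega$ is automatic when the objective is closed. It is used tacitly in the original proof, and an example shows that it cannot be omitted.

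**Keywords** DC programming · Inertial methods · Convergence analysis

**Mathematics Subject Classification (2010)** 49J52 · 65K05 · 90C26

## 1 Introduction

This note concerns the difference-of-convex (DC) program

$$\min_{x\in\mathbb R^n} f(x),\qquad f:=f_1-f_2, \tag{1}$$

in the setting of de Oliveira and Tcheou [3]. The functions $f_1,f_2:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ are convex, $f_1$ is closed (lower semicontinuous), and some open convex set $\Omega$ satisfies $\operatorname{Dom}(f_1)\subset\Omega\subset\operatorname{Dom}(f_2)$. We set $f=+\infty$ outside $\operatorname{Dom}(f_1)$. A point $\bar x$ is *critical* when $\partial f_1(\bar x)\cap\partial f_2(\bar x)\ne\emptyset$.

The standard method for finding such points is the DC algorithm [10]. In [3] it is combined with Polyak's heavy-ball term [7], which gives the iteration

$$g_2^k\in\partial f_2(x^k),\qquad x^{k+1}\in\arg\min_{x\in\mathbb R^n}\ f_1(x)-\langle g_2^k+\gamma(x^k-x^{k-1}),x\rangle \tag{2}$$

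and two inexact versions of it. The main theorem of that paper, [3, Theorem 1], asserts that cluster points are critical when $f_2$ is strongly convex, the inertia and the errors are small enough, and the initial level set is bounded.

You and Niu [11] enlarge the range of $\gamma$ when $f_1$ is also strongly convex. Cuong, Lim, Thieu and Yen [2, Theorem 2.2], working with a closed $\operatorname{Dom}(f_1)$, replace the bounded level set by a lower bound on $f$. The proofs in [2, 3, 11] share one plan. A Lyapunov function shows that the steps vanish. The subgradients $g_2^k$ are then shown to be bounded, a second subsequence is extracted along which they converge, and their limit is shown to lie in each of the two subdifferentials. The recent analysis of a related inexact method in [4, Theorem 3.5] treats the subgradients in the same way.

We eliminate the subgradients before taking any limit. If the subgradient inequalities of $f_1$ and $f_2$ are tested at points $z$ and $y$ with

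$$z+y=x^k+x^{k+1},$$

then $g_2^k$ cancels from their sum. The choice $z=x^k$ shows that the steps vanish. Keeping $z$ fixed and passing to a cluster point $\bar x\in\Omega$ shows that $\bar x$ minimizes the convex function

$$z\mapsto f_1(z)+f_2(2\bar x-z).$$

The optimality condition for this function is exactly the criticality of $\bar x$.

The statement in [3] needs one qualification. Read literally, it allows a cluster point on the boundary of $\Omega$, and it is then false (Example 1). Its proof uses $\bar x\in\Omega$ when it bounds the subgradients. Under the hypotheses of [3], and even without the bounded level set, we prove that a cluster point is critical *if and only if* it lies in $\Omega$. This covers every case in which the original conclusion is true.

Section 2 collects the tools and gives the example. Section 3 recalls the algorithm, Section 4 contains the proof, and Section 5 compares it with the earlier ones.

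## 2 Notation, Basic Facts and an Example

For $\epsilon\ge0$, the set $\partial_\epsilon f_i(x)$ consists of the vectors $g$ such that $f_i(z)\ge f_i(x)+\langle g,z-x\rangle-\epsilon$ for all $z\in\mathbb R^n$, and $\partial f_i:=\partial_0f_i$. We write $L_f(x^0):=\{x:f(x)\le f(x^0)\}$. The following hypothesis is that of [3].

**Assumption A1.** *There is $\rho>0$ such that*

$$f_2(y)\ge f_2(x)+\langle g,y-x\rangle+\frac\rho2\|y-x\|^2\qquad\text{for all }x,y\in\Omega,\ g\in\partial f_2(x).$$

The main proof relies on two textbook facts.

- **Continuity** [9, Theorem 10.1]. A convex function that is finite on an open convex set is continuous there. Thus $f_2$ is continuous, and $f$ is lower semicontinuous, at each point of $\Omega$.
- **Sum rule** [9, Theorem 23.8]. If $h_1,h_2$ are proper convex functions and $\operatorname{Dom}(h_1)$ meets the interior of $\operatorname{Dom}(h_2)$, then $\partial(h_1+h_2)=\partial h_1+\partial h_2$.

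*Example 1* (A bounded level set does not keep cluster points in $\Omega$.) On $\Omega=(0,\infty)$ let

$$f_2(x)=\tfrac12x^2-\log x,\qquad f_1(x)=f_2(x)+x,$$

and let both functions be $+\infty$ elsewhere. They are closed and convex, A1 holds with $\rho=1$, and $L_f(x^0)=(0,x^0]$ is bounded for every $x^0>0$. With $\gamma=0$, iteration (2) reads $f_2'(x^{k+1})=f_2'(x^k)-1$. Since $f_2'$ is an increasing bijection from $\Omega$ onto $\mathbb R$, the iterates are well defined and tend to $0$. This point is not critical, because $\partial f_1(0)=\emptyset$.

Boundary effects of this kind are discussed by Niu [5, Remarks 2 and 3]. In [11] they are excluded by assuming that a closed set lies between $\operatorname{Dom}(f_1)$ and the interior of $\operatorname{Dom}(f_2)$.

## 3 The Inertial DC Algorithm

We state the method of [3] with stopping tolerance zero, as in the analysis given there.

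**Algorithm 1** Choose $x^0\in\operatorname{Dom}(f_1)$, $\lambda\in[0,1)$ and $\gamma\in[0,(1-\lambda)\rho/2)$, and put $x^{-1}=x^0$. For $k=0,1,2,\dots$:

1. Put $d^k=\gamma(x^k-x^{k-1})$. Find $x^{k+1}$ and $g_2^k\in\partial f_2(x^k)$ such that either

$$g_2^k+d^k\in\partial_\epsilon f_1(x^{k+1})\quad\text{for some }\ 0\le\epsilon\le\tfrac{\lambda\rho}2\|x^{k+1}-x^k\|^2, \tag{3}$$

   or

$$\|g_1^k-g_2^k-d^k\|\le\tfrac{\lambda\rho}2\|x^{k+1}-x^k\|\quad\text{for some }\ g_1^k\in\partial f_1(x^{k+1}). \tag{4}$$

2. If $x^{k+1}=x^k$ and $d^k=0$, stop and return $x^k$.

Rules (3) and (4) are conditions (8) and (9) of [3]. Both reduce to (2) when $\lambda=0$.

Write $s_k:=\|x^k-x^{k-1}\|$, so that $s_0=0$, and put $g_1^k:=g_2^k+d^k$ under rule (3). Either rule then gives

$$g_1^k\in\partial_{\epsilon_k}f_1(x^{k+1}),\qquad g_2^k\in\partial f_2(x^k),\qquad\|g_1^k-g_2^k\|\le\delta_k, \tag{5}$$

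where

$$(\epsilon_k,\delta_k):=\begin{cases}\big(\tfrac{\lambda\rho}2s_{k+1}^2,\ \gamma s_k\big)&\text{under (3)},\\[3pt] \big(0,\ \gamma s_k+\tfrac{\lambda\rho}2s_{k+1}\big)&\text{under (4)}.\end{cases}$$

In particular, all iterates lie in $\operatorname{Dom}(f_1)\subset\Omega$. If the algorithm stops at iteration $k$, then $x^{k+1}=x^k$ and $\epsilon_k=\delta_k=0$, so (5) says that $x^k$ is critical. From now on the sequence $\{x^k\}$ is infinite.

## 4 Convergence Analysis

Everything follows from the next inequality, in which no subgradient appears.

**Lemma 1** *Assume A1. If $z\in\mathbb R^n$ and $y:=x^k+x^{k+1}-z$ lies in $\Omega$, then*

$$f_1(z)+f_2(y)\ \ge\ f_1(x^{k+1})+f_2(x^k)+\frac\rho2\|z-x^{k+1}\|^2-\delta_k\|z-x^{k+1}\|-\epsilon_k. \tag{6}$$

*Proof* Let $w:=z-x^{k+1}=x^k-y$. By (5) and A1,

$$f_1(z)\ge f_1(x^{k+1})+\langle g_1^k,w\rangle-\epsilon_k,\qquad f_2(y)\ge f_2(x^k)-\langle g_2^k,w\rangle+\frac\rho2\|w\|^2.$$

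Add these inequalities and use $\langle g_1^k-g_2^k,w\rangle\ge-\delta_k\|w\|$. □

**Theorem 1** *In the setting of problem (1), assume A1, and let $\{x^k\}$ be generated by Algorithm 1 with $x^0\in\operatorname{Dom}(f_1)$, $\lambda\in[0,1)$ and $\gamma\in[0,(1-\lambda)\rho/2)$. Then $\{x^k\}\subset L_f(x^0)$, and a cluster point of $\{x^k\}$ is critical if and only if it lies in $\Omega$.*

*Proof* First take $z=x^k$ in (6), so that $y=x^{k+1}$. Under either rule this gives

$$f(x^k)-f(x^{k+1})\ge\frac{(1-\lambda)\rho}2s_{k+1}^2-\gamma s_ks_{k+1}.$$

Sum over $k<N$. Since $s_0=0$, the Cauchy–Schwarz inequality gives $\sum_{k=0}^{N-1}s_ks_{k+1}\le\sum_{k=1}^Ns_k^2$, and so

$$f(x^N)+c\sum_{k=1}^Ns_k^2\le f(x^0),\qquad c:=\frac{(1-\lambda)\rho}2-\gamma>0. \tag{7}$$

In particular, $x^N\in L_f(x^0)$.

Suppose that $x^k\to\bar x\in\Omega$ along an index set $K$. As $f$ is lower semicontinuous at $\bar x$, (7) yields $f(\bar x)+c\sum_{k\ge1}s_k^2\le f(x^0)$. Hence $\bar x\in\operatorname{Dom}(f_1)$ and $s_k\to0$. It follows that $\epsilon_k,\delta_k\to0$ and that $x^{k+1}\to\bar x$ along $K$.

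Now fix $z$ in the neighborhood $2\bar x-\Omega$ of $\bar x$. Along $K$, the points $x^k+x^{k+1}-z$ tend to $2\bar x-z\in\Omega$, so (6) applies for all large $k\in K$. Since $f_1$ is closed and $f_2$ is continuous on $\Omega$, in the limit we get

$$f_1(z)+f_2(2\bar x-z)\ge f_1(\bar x)+f_2(\bar x).$$

Thus $\bar x$ is a local, hence global, minimizer of the convex function $f_1+f_2(2\bar x-\cdot)$, whose second term is finite near $\bar x$. The sum rule gives $0\in\partial f_1(\bar x)-\partial f_2(\bar x)$, so $\bar x$ is critical.

Conversely, every critical point lies in $\operatorname{Dom}(f_1)\subset\Omega$. □

The statement of [3, Theorem 1] follows, with its tacit condition made explicit.

**Corollary 1** *Under the assumptions of Theorem 1, suppose that the closure of $L_f(x^0)$ lies in $\Omega$. This is so if $f$ is closed, if $f_2$ is finite everywhere, or if $\operatorname{Dom}(f_1)$ is closed. Then every cluster point of $\{x^k\}$ is critical. If $L_f(x^0)$ is bounded, cluster points exist.*

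*Proof* Both conclusions are immediate from Theorem 1. For the three sufficient conditions, note that $L_f(x^0)\subset\operatorname{Dom}(f_1)\subset\Omega$, that a closed $f$ has closed level sets, and that $f$ is closed when $f_2$ is finite everywhere. □

### 4.1 Rate of Convergence

Inequality (7) also yields the rates of [3, Theorem 2]. That result concerns the case $f_1=\varphi+\frac12\|\cdot\|^2$ and $f_2=\psi+\frac12\|\cdot\|^2$, with $\varphi,\psi$ convex, $\rho=1$ and $\lambda=0$. Then $x^{k+1}=P(g_2^k+d^k)$, where the proximal map $P:=(I+\partial\varphi)^{-1}$ is nonexpansive [9, Section 31]. The residual at $x^k$ is $r^k:=x^k-P(g_2^k)$.

**Theorem 2** *In this setting, let $\gamma\in[0,1/2)$ and suppose that $\bar f:=\inf f$ is finite. Then, for all $k\ge0$,*

$$\min_{0\le i\le k}\|x^{i+1}-x^i\|^2\le\frac{2}{1-2\gamma}\,\frac{f(x^0)-\bar f}{k+1},\qquad \min_{0\le i\le k}\|r^i\|^2\le\frac{2(1+\gamma)^2}{1-2\gamma}\,\frac{f(x^0)-\bar f}{k+1}.$$

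*Proof* The first bound follows from (7) with $N=k+1$ and $c=(1-2\gamma)/2$. As in [3, 6], nonexpansiveness gives $\|r^i\|\le s_{i+1}+\gamma s_i$. By the triangle inequality in $\mathbb R^{k+1}$ we have $\sum_{i=0}^k\|r^i\|^2\le(1+\gamma)^2\sum_{i=1}^{k+1}s_i^2$, and (7) applies again. □

The factor $2(1+\gamma)^2<9/2$ replaces the factor $16$ of [3].

## 5 Concluding Remarks

The table shows what the proof of Theorem 1 saves.

| Task | Proofs in [2, 3, 11] | Present proof |
|---|---|---|
| Show that the steps vanish | Lyapunov function and a lower bound on $f$ | Direct summation and semicontinuity at $\bar x$ |
| Bound the subgradients | Local boundedness of $\partial f_2$ | Not needed |
| Make the subgradients converge | Compactness and a second subsequence | Not needed |
| Deduce criticality | A closed-graph argument for $\partial f_2$, and another for $\partial f_1$ or $\partial_\epsilon f_1$ | One limit in (6), then the sum rule |

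The case $z=x^k$ of (6) is the descent estimate in the proof of [3, Lemma 2], and summing it directly is only a small economy. The main saving comes from leaving $z$ free and moving the test point of $f_2$ in the opposite direction, so that the same inequality also gives criticality. We have not found this device in earlier analyses of DC algorithms. Passing to the limit with a fixed test point is itself familiar from majorization methods; see, for instance, [8].

The sum rule is applied once, at a single point, after the algorithm has left the argument. The case we use is the classical link between common subgradients and exact infimal convolutions [1, Chapter 16], and it can be checked directly. The convex function $p(v):=\inf\{f_1(z)+f_2(y):z+y=v\}$ is less than $+\infty$ near $2\bar x$, and we showed that $p(2\bar x)=f_1(\bar x)+f_2(\bar x)$. It therefore has a subgradient $g$ at $2\bar x$, so that

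$$f_1(z)+f_2(y)\ge f_1(\bar x)+f_2(\bar x)+\langle g,z+y-2\bar x\rangle\qquad\text{for all }z,y.$$

Setting $y=\bar x$ gives $g\in\partial f_1(\bar x)$, and setting $z=\bar x$ gives $g\in\partial f_2(\bar x)$. The last step thus needs only the existence of subgradients at interior points of a domain, which Algorithm 1 already uses to choose $g_2^k$.
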